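# Worst-Case Limits of Risk-Averse Soft-Robust MDPs: A Spectral Radius for Dynamic Uncertainty and a Minimum Cut for Static Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

As risk aversion grows, the optimal value of a discounted soft-robust MDP decreases to its worst-case value. We determine how fast this happens, and which policies attain the optimal rate, for the entropic risk measure, EVaR, CVaR, and VaR. When the uncertain model is redrawn in every step, the gap at confidence level $1-\varepsilon$ has order $(\varepsilon/\log^k(1/\varepsilon))^{1/d}$ unless it vanishes altogether. The exponent $d$ comes from a minimal spectral radius, and a stationary deterministic policy attains the rate. When the model is drawn once from a Dirichlet posterior with full support, the gap is exponentially small in $(\log^\ell(1/\varepsilon)/\varepsilon)^{1/\kappa}$. Here $\kappa$ is a minimum cut in the graph of posterior counts. This rate is attained by randomizing uniformly over the worst-case optimal actions, and stationary deterministic policies can miss it. We also show that optimal actions need not converge, and that the static exponent is NP-hard to compute without full support.

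## 1 Introduction

A decision maker who learns an MDP from data faces random transitions (aleatory uncertainty) and an imperfectly known model (epistemic uncertainty). The RASR framework of Hau, Petrik, Ghavamzadeh, and Russel [13] applies one risk measure to both. It uses the entropic risk measure (ERM) at level $\alpha$, or the entropic value-at-risk (EVaR) at confidence $\beta$. It assumes *dynamic* uncertainty, in which the model is redrawn in every step, and the objective then depends only on the posterior mean. *Static* uncertainty, in which the model is drawn once, is left open there.

The analysis in [13] rests on how quickly ERM becomes risk-neutral as $\alpha\to0$. We ask about the opposite limit. **How much can be gained over the worst-case value by accepting a very small risk, and which policy gains it?** With a finite horizon, the gain is zero for $\beta$ close to one, because the worst outcome has positive probability. In an infinite discounted horizon, the worst outcome may require bad luck forever. The answer then depends sharply on the model of uncertainty, as Table 1 shows.

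| | Dynamic | Static, full support |
|---|---|---|
| Governing quantity | spectral radius $\lambda=\gamma^d<1$ | minimum cut $\kappa$ |
| $\alpha\cdot$(ERM gap), up to $O(1)$ | $d\log\alpha-k\log\log\alpha$ | $\kappa\log\log\alpha-\ell\log\log\log\alpha$ |
| EVaR, CVaR, and VaR gaps | $\Theta\big((\varepsilon/\log^k\frac1\varepsilon)^{1/d}\big)$ | $\exp\big(-\Theta\big((\frac1\varepsilon\log^\ell\frac1\varepsilon)^{1/\kappa}\big)\big)$ |
| Policy attaining the rate | stationary, deterministic | stationary, uniformly randomized |

*Table 1: The gap between the optimal value and the worst-case value. Here $\varepsilon=1-\beta$, $\gamma$ is the discount factor, and $k,\ell$ are nonnegative integers.*

Our first contribution, in Section 3, reduces all four risk measures to one problem: minimize the probability of a long initial run of worst transitions. Our second contribution, in Section 4, gives the rate for every finite MDP with dynamic uncertainty. Under full support we also identify the leading coefficient, which is log-periodic.

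Our third and main contribution, in Section 5, concerns static uncertainty. The optimal policy there may learn, and it solves a problem with infinitely many belief states. Nevertheless, the exponent is a minimum cut, and a policy that ignores its observations attains the rate. We also show that an optimal policy for the dynamic model can fall below the worst-case guarantee when the uncertainty is static. Section 6 gives examples, and Section 7 discusses related work.

## 2 Preliminaries

The MDP has a state set $\mathcal S$ of size $S$, at most $A$ actions in each state, rewards $r(s,a)$, an initial state $s_0$, and a discount factor $\gamma\in(0,1)$. Policies may be randomized and history-dependent. They observe states and actions, but not the transition model. The return of $\pi$ is $\mathfrak R^\pi=\sum_{t\ge0}\gamma^tr(S_t,A_t)$.

**Soft-robust models.** In the *dynamic model*, an independent transition function with mean $\bar p$ is drawn in each step. Trajectories then have the same law as in the ordinary MDP with transition function $\bar p$.

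In the *static model*, one transition function $P$ is drawn at the start. Its rows $P(\cdot|s,a)$ are independent Dirichlet vectors with parameters $\theta(s,a,\cdot)\ge0$, where a zero parameter marks an impossible transition. We again write $\bar p=\mathbb E[P]$. Either model has *full support* if all entries of $\bar p$ are positive.

**Risk measures.** Throughout, $\varepsilon=1-\beta$ and
$$
\operatorname{ERM}^\alpha[X]=-\frac1\alpha\log\mathbb E[e^{-\alpha X}],\qquad
\operatorname{EVaR}^\beta[X]=\sup_{\alpha>0}\frac1\alpha\log\frac{\varepsilon}{\mathbb E[e^{-\alpha X}]}.
$$
Also, $\operatorname{VaR}^\beta[X]=\inf\{x:\mathbb P[X\le x]>\varepsilon\}$, and $\operatorname{CVaR}^\beta[X]$ is the mean of the lowest $\varepsilon$-fraction of $X$. These satisfy $\operatorname{EVaR}^\beta\le\operatorname{CVaR}^\beta\le\operatorname{VaR}^\beta$ [1]. The symbol $\psi^\beta$ stands for any of these three measures.

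**Worst case.** The worst-case value is the unique solution of
$$
\underline v(s)=\max_a\ \min_{s':\,\bar p(s'|s,a)>0}\big(r(s,a)+\gamma\,\underline v(s')\big).
$$
The *slack* of a possible transition is $g(s,a,s')=r(s,a)+\gamma\underline v(s')-\underline v(s)$. A transition is *worst* if its slack is the smallest possible for $(s,a)$. This smallest slack is never positive. The action is *safe* if it is zero, and a policy is safe if it uses only safe actions. Every state has a safe action. By telescoping,
$$
Y^\pi:=\mathfrak R^\pi-\underline v(s_0)=\sum_{t\ge0}\gamma^t g(S_t,A_t,S_{t+1}). \tag{1}
$$
We study the *gaps* $\Delta^\pi[\psi]=\psi[Y^\pi]$ and $\Delta[\psi]=\sup_\pi\Delta^\pi[\psi]$. The supremum includes unsafe policies.

Under full support, the safe actions are those that maximize the immediate reward. A transition is then worst exactly when it ends in
$$
Z=\arg\min_{s}\max_a r(s,a).
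$$

**Notation.** We write $x\asymp y$ if $x/y$ eventually lies between two positive constants. These constants, those in $O(\cdot)$, and the generic constants $c,C>0$ depend on the instance but not on $n$, $\alpha$, or $\beta$.

## 3 Reduction to a Survival Problem

This section applies to both models, and its proofs are in Appendix A. Define the survival probabilities
$$
m_n^\pi=\mathbb P^\pi[\text{the first } n \text{ transitions are worst}],\qquad m_n=\inf_{\pi\text{ safe}}m_n^\pi .
$$
After $n$ worst transitions, at most $O(\gamma^n)$ remains to be gained. Unsafe actions can end such runs sooner. The next theorem shows that they improve the lower tail by at most a constant factor.

**Theorem 1 (Tail Bounds).** *There are constants $B,c,C>0$ such that, for all $n\ge0$:*

1. *every policy satisfies $\mathbb P[Y^\pi\le B\gamma^n]\ge c\,m_n$;*
2. *every safe policy satisfies $\mathbb E[e^{-\alpha Y^\pi}]\le C\,m_n^\pi$ whenever $\alpha\ge\gamma^{-n}$.*

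Call a safe policy *rate-optimal* if $m_n^\pi=O(m_n)$. One such policy serves all four risk measures and all risk levels. Let $n(\alpha)=\lfloor\log\alpha/\log(1/\gamma)\rfloor$ and $N(\varepsilon)=\min\{n:m_n\le\varepsilon\}$.

**Corollary 2.** *Let $\pi$ be rate-optimal. For $\alpha\ge1$, both $\alpha\Delta^\pi[\operatorname{ERM}^\alpha]$ and $\alpha\Delta[\operatorname{ERM}^\alpha]$ equal $\log(1/m_{n(\alpha)})+O(1)$. If $m_n\to0$, there is a constant $K$ such that, for small $\varepsilon$,*
$$
\gamma^{N(\varepsilon/K)}\le\Delta^\pi[\psi^\beta]\le\Delta[\psi^\beta]\le K\gamma^{N(K\varepsilon)} .
$$
*Otherwise, $\Delta^\pi[\psi^\beta]=\Delta[\psi^\beta]=0$ for small $\varepsilon$.*

## 4 Dynamic Uncertainty

We now solve the survival problem for the dynamic model, which includes MDPs without epistemic uncertainty. The proofs are in Appendix B.

### 4.1 Rates of Convergence

For a safe action $a$, let $Q(s'|s,a)=\bar p(s'|s,a)$ if the transition is worst, and let it be zero otherwise. Define
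$$
(Fx)(s)=\min_{a\text{ safe}}\sum_{s'}Q(s'|s,a)\,x(s').
$$
Backward induction gives $m_n=(F^n\mathbf 1)(s_0)$. Each safe stationary deterministic policy $\pi$ selects a substochastic matrix $Q_\pi$. Let
$$
\lambda(s)=\min_\pi\ \limsup_{n\to\infty}\big((Q_\pi^n\mathbf 1)(s)\big)^{1/n},\qquad\lambda=\lambda(s_0),\qquad d=\frac{\log\lambda}{\log\gamma},
$$
where the minimum ranges over these policies. Thus $\lambda\in(0,1]$ is the smallest spectral radius of the part of $Q_\pi$ reachable from $s_0$.

**Theorem 3 (Dynamic Rates).** *In the dynamic model, some stationary deterministic policy is rate-optimal, and $m_n\asymp n^k\lambda^n$ for an integer $k\ge0$. Consequently,*
$$
\Delta[\operatorname{ERM}^\alpha]=\frac{d\log\alpha-k\log\log\alpha+O(1)}{\alpha}.
$$
*If $\lambda=1$, then $k=0$ and $\Delta[\psi^\beta]=0$ for $\beta$ close to one. If $\lambda<1$, then*
$$
\Delta[\psi^\beta]\asymp\Big(\frac{\varepsilon}{\log^k(1/\varepsilon)}\Big)^{1/d}.
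$$
*For rational data, $\lambda$ can be computed to $b$ bits in time polynomial in $b$ and the input size.*

Exactly optimal policies generally depend on time for EVaR, and on the history for CVaR and VaR. By Theorem 3, neither kind of dependence improves the gap by more than a constant factor as $\beta\to1$.

### 4.2 Leading Coefficients and Optimal Actions

Let $W_\alpha(s)=\inf_\pi\mathbb E[e^{-\alpha Y^\pi}]$ when the initial state is $s$. In this notation, the Bellman equation with a time-dependent risk level [13], [3, Theorem 3.1] reads
$$
W_\alpha(s)=\min_a q_\alpha(s,a),\qquad q_\alpha(s,a)=\sum_{s'}\bar p(s'|s,a)\,e^{-\alpha g(s,a,s')}\,W_{\gamma\alpha}(s'). \tag{2}
$$
We call a minimizer *optimal at level $\alpha$*. Playing an action optimal at level $\alpha\gamma^t$ at each time $t$ maximizes $\operatorname{ERM}^\alpha$. Exchanging suprema gives
$$
\Delta[\operatorname{EVaR}^\beta]=\sup_{\alpha>0}\ \alpha^{-1}\log\big(\varepsilon/W_\alpha(s_0)\big). \tag{3}
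$$

**Theorem 4 (Log-periodicity).** *Assume full support and $Z\ne\mathcal S$. Then $\lambda<1$, $k=0$, and $Fu=\lambda u$ for a positive vector $u$ with $u(s_0)=1$. There are positive functions with $\Psi(\gamma\alpha)=\Psi(\alpha)$ and $\Phi(\lambda\varepsilon)=\Phi(\varepsilon)$ such that*
$$
\Delta[\operatorname{ERM}^\alpha]=\frac{d\log\alpha-\log\Psi(\alpha)+o(1)}{\alpha},\qquad
\Delta[\operatorname{EVaR}^\beta]=\big(\Phi(\varepsilon)+o(1)\big)\,\varepsilon^{1/d}.
$$
*For large $\alpha$, every action optimal at level $\alpha$ is safe and attains the minimum in $Fu$.*

Extreme risk aversion therefore breaks ties among safe actions by a Perron vector. In general, however, the optimal action need not settle.

**Proposition 5.** *For every $\gamma\in(0,1)$, there is a five-state MDP with two actions in $s_0$, each of which is uniquely optimal at arbitrarily large levels $\alpha$.*

## 5 Static Uncertainty

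In the static model, a long run of worst transitions is evidence that the model itself is bad. It is enough that all safe actions rarely leave some subset of $Z$. The proofs for this section are in Appendix C.

Assume full support and $Z\neq\mathcal S$. For a nonempty $U\subseteq Z$, define
$$
\operatorname{cut}(U)=\sum_{s\in U}\ \sum_{a\text{ safe}}\ \sum_{s'\notin U}\theta(s,a,s'),\qquad
\kappa=\min_{\emptyset\ne U\subseteq Z}\operatorname{cut}(U).
$$
For a posterior, $\operatorname{cut}(U)$ counts the observed departures from $U$ under safe actions, including prior pseudo-counts. One can compute $\kappa$ by solving $|Z|$ maximum-flow problems. Let $\ell$ be the largest integer for which there are minimizers $U_0\subsetneq\dots\subsetneq U_\ell$.

**Theorem 6 (Static Rates).** *Consider the static model with full support and $Z\ne\mathcal S$. The policy that chooses uniformly among safe actions is rate-optimal, and $m_n\asymp n^{-\kappa}\log^\ell n$. Consequently,*
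$$
\Delta[\operatorname{ERM}^\alpha]=\frac{\kappa\log\log\alpha-\ell\log\log\log\alpha+O(1)}{\alpha},\qquad
\log\frac1{\Delta[\psi^\beta]}\asymp\Big(\frac{\log^\ell(1/\varepsilon)}{\varepsilon}\Big)^{1/\kappa}.
$$

The lower bound on $m_n$ holds even for safe policies that are told $P$. Knowing the model can thus lower the survival probability only by a constant factor.

Using several actions, in contrast, changes the exponent. Let $\pi$ be safe, stationary, and deterministic. Deleting all other actions leaves $\underline v$ and $Z$ unchanged, so Theorem 6 describes $\pi$ through a cut value $\kappa_\pi$ that counts only its own actions. If every state in $Z$ has at least two safe actions, then $\kappa_\pi<\kappa$.

The next result shows the cost of assuming dynamic uncertainty when it is static.

**Proposition 7.** *Assume the setting of Theorem 6. Suppose that, in each state of $Z$, all risk-neutral optimal actions for $\bar p$ are unsafe. Let $\pi_\beta$ be an EVaR-optimal policy for the dynamic model obtained from (2) and (3). Then, in the static model and for small $\varepsilon$,*
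$$
\psi^\beta[\mathfrak R^{\pi_\beta}]\le\underline v(s_0)-c\,\varepsilon^{1/d}.
$$

The dynamic model promises a gain of order $\varepsilon^{1/d}$ over the worst case. Under static uncertainty, the same policy loses at least that order and is worse than every safe policy.

Finally, no efficiently computable formula extends $\kappa$ to arbitrary supports unless P = NP.

**Proposition 8.** *In the static model without full support, it is NP-hard to approximate $\limsup_{\alpha\to\infty}\alpha\Delta[\operatorname{ERM}^\alpha]/\log\log\alpha$ within $1/4$. This holds for each fixed $\gamma$.*

## 6 Examples

**Two actions.** The initial state pays $0$ and a second state pays $1$. Two actions in the initial state have Dirichlet parameters $(1,3)$ and $(2,2)$ for staying and leaving. The second state has arbitrary positive parameters. The dynamic model selects the first action and has $\lambda=1/4$. For $\gamma=0.9$, its EVaR gap has order $\varepsilon^{1/d}$ with $1/d\approx0.076$. In the static model, always playing the first action gives a gap of $\exp(-\Theta(\varepsilon^{-1/3}))$. Randomizing gives the much larger $\exp(-\Theta(\varepsilon^{-1/5}))$.

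**Uniform prior.** Let $S\ge3$, let every state have $A$ actions, and let $\theta\equiv1$. One state pays $1$ and the others pay $0$. Then $\operatorname{cut}(U)=A|U|(S-|U|)$ is minimized by the singletons and by $Z$. Hence $\kappa=A(S-1)$ and $\ell=1$, so the logarithmic factor already appears for this prior.

**A nonconstant coefficient.** Two states pay $0$ and $1$, all transition probabilities are $1/2$, and $\gamma<1/2$. Then $Y=\sum_{t\ge1}\gamma^t\xi_t$ for independent fair bits $\xi_t$. If $\Psi$ were constant, we would have $\mathbb E[e^{-\alpha Y}]\sim c\alpha^{-d}$. Karamata's Tauberian theorem [11, XIII.5] would give $\mathbb P[Y\le y]\sim cy^d/\Gamma(1+d)$ as $y\to0$. This is impossible, because $Y$ avoids every interval $(\gamma^{n+1}/(1-\gamma),\gamma^n)$.

## 7 Related Work

Discounted exponential utility goes back to Jaquette [14] and Chung and Sobel [8]. Jaquette showed that one stationary policy is optimal for all small $\alpha$. Bäuerle, Pitera, and Stettner [3] give a complete proof and further stability results. For finite horizons, Marthe et al. [15] show that the optimal policy changes only finitely often with $\alpha$. Proposition 5 shows that this finiteness fails with an infinite discounted horizon. Coraluppi and Marcus [9] connect the limit of large risk aversion to minimax control. Static uncertainty with risk applied only to the model is studied in [10]. We are not aware of earlier sharp rates for the gaps considered here, in either model.

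Several of our tools have precedents. Relating small values to a long initial bad run is standard for branching processes [16], where log-periodic coefficients also arise [4]. Theorem 1 extends this idea to controlled processes, in which the policy may learn and may accept negative slack.

The growth of $F^n\mathbf 1$ belongs to the theory of products of nonnegative matrices. Zijm [18] treats maxima and Bondarenko [6] treats minima; related algorithms appear in entropy games [2]. We do not claim this ingredient as new, but we include a short proof in the style of Blackwell [5]. Proposition 5 uses a standard Mellin transform argument [12]. The reduction in Proposition 8 resembles those for coverage games [7].

The closest predecessor of Theorem 6 is due to Tournier [17]. He showed that cut weights determine which moments of the exit time are finite for an uncontrolled walk in a Dirichlet environment on a general finite graph. Theorem 6 assumes full support, but it optimizes over all adaptive policies and identifies the exact power of the logarithm.

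## 8 Conclusion and Future Work

Dynamic and static uncertainty share a worst-case value but approach it on different scales. The dynamic rate depends on a spectral radius of the posterior mean, and one safe action per state attains it. The static rate depends on a minimum cut of the posterior counts, and using all safe actions attains it.

Our results are asymptotic for a fixed instance, and their constants are not uniform in the amount of data. It remains open to locate the confidence level at which the two models separate, and to find the leading coefficient in the static model.

## A Proofs of Section 3

Fix $0<g_0\le G$ such that every nonzero slack has absolute value in $[g_0,G]$. Let $B=G/(1-\gamma)$, so the terms of (1) with $t\ge n$ sum to at most $B\gamma^n$ in absolute value. Fix an integer $L\ge1$ with $B\gamma^L\le g_0/2$.

Worst transitions have nonpositive slack, and their slack is at most $-g_0$ after an unsafe action. Therefore,
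$$
A_t\text{ is unsafe and the first }t+L\text{ transitions are worst}\quad\Longrightarrow\quad Y^\pi\le-\tfrac12g_0\gamma^t. \tag{4}
$$

**Lemma 9.** *There is $\rho>0$ such that, after any history of worst transitions and for any action, the next transition is worst with conditional probability at least $\rho$. In particular, $m_{n+1}^\pi\ge\rho\,m_n^\pi$.*

*Proof.* Let $\rho$ be the smallest positive entry of $\bar p$. The dynamic case is immediate.

In the static case, let $x$ be the sum of the parameters of the worst successors of $(s,a)$, and let $y\ge x$ be the sum of all its parameters. If $(s,a)$ was used $j$ times before, all $j$ outcomes were worst. The posterior probability of another worst outcome is $(x+j)/(y+j)\ge x/y\ge\rho$. ∎

*Proof of Theorem 1.* For the first part, let $\sigma$ be the first time $\pi$ plays an unsafe action. Define the disjoint events
$$
\begin{aligned}
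E_1&=\{\sigma\ge n,\text{ and the first }n\text{ transitions are worst}\},\\
E_2&=\{\sigma<n,\text{ and the first }\sigma\text{ transitions are worst}\}.
\end{aligned}
$$
Let $\pi'$ replace each unsafe action drawn by $\pi$ with a safe one. The two policies can be coupled to agree before time $\sigma$, so
$$
m_n\le m_n^{\pi'}\le\mathbb P^\pi[E_1]+\mathbb P^\pi[E_2].
$$
On $E_1$ we have $Y^\pi\le B\gamma^n$. Given $E_2$, the $L$ transitions starting at time $\sigma$ are worst with probability at least $\rho^L$, and then $Y^\pi<0$ by (4). The claim follows with $c=\rho^L$.

For the second part, let $T$ be the index of the first transition that is not worst, counting from zero. A safe policy has nonnegative slacks, so $Y^\pi\ge g_0\gamma^T$. We have $\mathbb P[T\ge n]=m_n^\pi$, and Lemma 9 gives $\mathbb P[T=n-j]\le m^\pi_{n-j}\le\rho^{-j}m_n^\pi$. For $\alpha\ge\gamma^{-n}$,
$$
\mathbb E[e^{-\alpha Y^\pi}]\le m_n^\pi\Big(1+\sum_{j\ge1}\rho^{-j}\exp(-g_0\gamma^{-j})\Big),
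$$
and the series converges. ∎

*Proof of Corollary 2.* For $n=n(\alpha)$ we have $1\le\alpha\gamma^n\le1/\gamma$. By Theorem 1, $\mathbb E[e^{-\alpha Y}]$ is at least $ce^{-B/\gamma}m_n$ for every policy, and it is $O(m_n)$ for $\pi$. Taking logarithms proves the claim for ERM.

Suppose that $m_n\to0$, and let $K$ be large. For $n=N(\varepsilon/K)$ and $\alpha=\gamma^{-n}$, Theorem 1 gives $\mathbb E[e^{-\alpha Y^\pi}]\le\varepsilon/e$. Hence $\operatorname{EVaR}^\beta[Y^\pi]\ge\gamma^n$. For $n=N(K\varepsilon)-1$, we have $cm_n>cK\varepsilon\ge\varepsilon$. Hence every policy has $\operatorname{VaR}^\beta[Y]\le B\gamma^n\le K\gamma^{n+1}$. The ordering of the three measures gives the stated bounds.

If $\inf_nm_n>0$ and $\varepsilon<c\inf_nm_n$, every policy has $\operatorname{VaR}^\beta[Y]\le B\gamma^n$ for all $n$. Since $Y^\pi\ge0$, both gaps are zero. ∎

## B Proofs of Section 4

*Proof of Theorem 3.* In this proof, policies are safe, stationary, and deterministic. Write $m_n(s)=(F^n\mathbf 1)(s)\ge\rho^n$. We show that each state $s$ has a policy $\pi$ and an integer $k\ge0$ with
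$$
m_n(s)\asymp(Q_\pi^n\mathbf 1)(s)\asymp n^k\lambda(s)^n. \tag{5}
$$
We use induction over the distinct values of $\lambda(\cdot)$, in decreasing order. Fix one such value $\mu$, let $X=\{s:\lambda(s)\le\mu\}$, and assume (5) outside $X$.

*Step 1: choosing the policy.* Let $V^\pi(s,z)=\sum_nz^n(Q_\pi^n\mathbf 1)(s)$. Inside its disc of convergence, this is a rational function of $z$.

For $z>0$, the iterates of $x\mapsto\mathbf 1+zFx$ from $x=0$ increase to a fixed point $V(\cdot,z)\in[0,\infty]^{\mathcal S}$. Monotonicity gives $V\le V^\pi$ for every $\pi$. If $\pi$ attains the minimum in $FV$, iterating $V=\mathbf 1+zQ_\pi V$ gives $V\ge V^\pi$. There are finitely many policies, so one policy $\pi$ satisfies $V(\cdot,z_j)=V^\pi(\cdot,z_j)$ along a sequence $z_j\uparrow1/\mu$.

For $s\in X$ these values are finite, so $V^\pi(s,\cdot)$ has radius of convergence at least $1/\mu$. If $\lambda(s)=\mu$, the radius is exactly $1/\mu$. The coefficients are nonnegative, so $|V^\pi(s,z)|\le V^\pi(s,|z|)$. It follows that $1/\mu$ is a pole, say of order $k+1$, and that no pole of the same modulus has higher order. Partial fractions give $(Q_\pi^n\mathbf 1)(s)=O(n^k\mu^n)$.

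*Step 2: a comparison sequence.* For a rational function $f$, let $[f]_n$ be the $n$th Taylor coefficient at zero of its principal part at $1/\mu$. This map is linear, and $[zf]_n=[f]_{n-1}$ for $n\ge1$. If $f(z_j)\ge0$ for all $j$, then either $[f]_n$ vanishes identically, or $[f]_n\sim c\,n^i\mu^n$ with $c>0$, where $i+1$ is the order of the pole.

Set $y_n(s)=[V^\pi(s,\cdot)]_n$ for $s\in X$. Consider a safe action $a$ in a state $s\in X$. If all its worst successors lie in $X$, the function
$$
1+z\sum_{s'\in X}Q(s'|s,a)V^\pi(s',z)-V^\pi(s,z)
$$
is nonnegative at each $z_j$. For large $n$, therefore,
$$
\sum_{s'\in X}Q(s'|s,a)\,y_{n-1}(s')\ge y_n(s). \tag{6}
$$
If some worst successor lies outside $X$, its growth rate exceeds $\mu$. The induction hypothesis then gives, for large $n$,
$$
\sum_{s'}Q(s'|s,a)\,m_{n-1}(s')\ge|y_n(s)|. \tag{7}
$$

*Step 3: the lower bound.* Choose $n_0$ beyond which (6) and (7) hold, and then $c\in(0,1]$ with $m_{n_0}\ge c\,y_{n_0}$ on $X$. Since $m_n=Fm_{n-1}$, induction on $n$ gives $m_n\ge c\,y_n$ on $X$ for all $n\ge n_0$. If $\lambda(s)=\mu$, then $y_n(s)\asymp n^k\mu^n$. Together with $m_n\le Q_\pi^n\mathbf 1$ and Step 1, this proves (5).

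*Step 4: the gaps.* If $\lambda=1$, then $m_n\le1$ forces $k=0$. If $\lambda<1$, then
$$
N(\varepsilon)=\frac{\log(1/\varepsilon)+k\log\log(1/\varepsilon)}{\log(1/\lambda)}+O(1).
$$
In both cases, Corollary 2 gives the stated formulas.

*Step 5: computing $\lambda$.* For rational $z>0$, consider the linear program that maximizes $x(s_0)$ subject to $0\le x\le\mathbf 1+zFx$. If $z<1/\lambda$, iterating the constraints of the policy in (5) gives $x(s_0)\le V^\pi(s_0,z)<\infty$. If $z\ge1/\lambda$, then $V(s_0,z)\ge\sum_nz^nm_n=\infty$. The iterates in Step 1 are then feasible with unbounded objective. Thus the program is bounded exactly when $\lambda<1/z$, and bisection applies. ∎

*Proof of Theorem 4.* Choose a safe stationary deterministic policy whose positive matrix on $Z$ has the smallest spectral radius $\mu$. Let $u$ be its Perron vector. Then $Fu=\mu u$ on $Z$, because a strict improvement in one row would give a positive matrix with a smaller spectral radius. Extend $u$ to $\mathcal S$ by $u=Fu/\mu$, and normalize it so that $u(s_0)=1$.

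Monotonicity and homogeneity of $F$ give $m_n(s)\asymp\mu^n$ for all $s$, so $\lambda=\mu$ and $k=0$. Every row loses mass to $\mathcal S\setminus Z$, so $\lambda<1$. By Corollary 2, $W_\alpha(s)\asymp\alpha^{-d}$ for all $s$.

An unsafe action has $q_\alpha(s,a)\ge c\,e^{\alpha g_0}\alpha^{-d}$, while $W_\alpha\le1$. Hence only safe actions are optimal for large $\alpha$. Put $x_\alpha(s)=\alpha^dW_\alpha(s)/u(s)$. Using $\gamma^d=\lambda$, we obtain for safe $a$
$$
\frac{\alpha^dq_\alpha(s,a)}{u(s)}=\sum_{s'\in Z}\omega_{s,a}(s')\,x_{\gamma\alpha}(s')+\delta,\qquad
\omega_{s,a}(s')=\frac{\bar p(s'|s,a)\,u(s')}{\lambda\,u(s)}, \tag{8}
$$
where $0\le\delta\le e_\alpha:=C\alpha^de^{-\alpha g_0}$. All weights are at least some $\eta\in(0,1)$. They sum to at least one, with equality exactly when $a$ attains the minimum in $Fu$.

Let $b_\alpha=\min_Zx_\alpha$ and $o_\alpha=\max_Zx_\alpha-b_\alpha$. We apply (8) to all safe actions for a lower bound, and to a minimizer of $Fu$ for an upper bound. For large $\alpha$ and every $s\in\mathcal S$, this gives
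$$
b_{\gamma\alpha}\le x_\alpha(s)\le b_{\gamma\alpha}+(1-\eta)\,o_{\gamma\alpha}+e_\alpha .
$$
Thus both $o_\alpha$ and $b_\alpha-b_{\gamma\alpha}$ lie in $[0,(1-\eta)o_{\gamma\alpha}+e_\alpha]$. Along $\alpha\gamma^{-n}$, they decay geometrically in $n$, uniformly for $\alpha\in[1,1/\gamma]$. It follows that $\Psi(\alpha)=\lim_nb_{\alpha\gamma^{-n}}$ exists, satisfies $\Psi(\gamma\alpha)=\Psi(\alpha)$, and lies between positive constants. Moreover, $x_\alpha(s)-\Psi(\alpha)\to0$ for every $s$, which proves the ERM formula. By (8), an action whose weights sum to more than one is not optimal for large $\alpha$.

Now define
$$
\Phi(\varepsilon)=\varepsilon^{-1/d}\sup_{\alpha>0}\ \alpha^{-1}\log\big(\varepsilon\alpha^d/\Psi(\alpha)\big).
$$
Substituting $\alpha/\gamma$ for $\alpha$ shows that $\Phi(\lambda\varepsilon)=\Phi(\varepsilon)$. For small $\varepsilon$, the objective in (3) is negative on $\alpha\le1$, because $W_\alpha\ge e^{-B}$ there.

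Put $y=\alpha\varepsilon^{1/d}$. After multiplication by $\varepsilon^{-1/d}$, the objective in (3) for $\alpha\ge1$ and the objective defining $\Phi$ both equal $(d\log y+O(1))/y$. Both suprema are therefore bounded below by a positive constant and can be restricted to a fixed compact interval of positive $y$. On this interval the two objectives differ by $o(1)$ uniformly, which proves the EVaR formula.

Finally, $W_\alpha$ is continuous in $\alpha$, since $|Y^\pi|\le B$ for all policies. So the supremum in (3) is attained, and every maximizer satisfies $\alpha^\star\asymp\varepsilon^{-1/d}$. ∎

*Proof of Proposition 5.* The states $s_0,s_1,s_2$ pay zero. Two further states are absorbing, with discounted returns $1$ and $2$. Action $i\in\{1,2\}$ leads from $s_0$ to $s_i$. From $s_i$, the process moves with equal probability to $s_{3-i}$ or to the absorbing state with return $i$.

Here $\underline v=0$ on $s_0,s_1,s_2$. Let $D(\alpha)=W_\alpha(s_1)-W_\alpha(s_2)$. Then $q_\alpha(s_0,1)-q_\alpha(s_0,2)=D(\gamma\alpha)$, and (2) gives
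$$
2D(\alpha)+D(\gamma\alpha)=e^{-\gamma\alpha}-e^{-2\gamma\alpha}>0. \tag{9}
$$
In particular, $D$ is not eventually nonpositive.

Suppose that $D$ is eventually nonnegative. Then it decays exponentially by (9). It is also bounded, so $\hat D(z)=\int_0^\infty D(\alpha)\alpha^{z-1}\,\mathrm d\alpha$ converges for $\operatorname{Re}z>0$. Transforming (9) yields
$$
(2+\gamma^{-z})\,\hat D(z)=\gamma^{-z}\,\Gamma(z)\,(1-2^{-z}).
$$
At $z=(\log2+\mathrm i\pi)/\log(1/\gamma)$, the left side vanishes and the right side does not, a contradiction. Hence $D$ takes both strict signs at arbitrarily large arguments. ∎

## C Proofs of Section 5

We first estimate the probability that a Dirichlet vector has small coordinates.

**Lemma 10.** *Let $\xi$ be Dirichlet with positive parameters $\theta_1,\dots,\theta_S$, and let $x\in(0,1]^S$. With constants independent of $x$:*

1. *$\mathbb P[\xi_i\le x_i\text{ for all }i]\le C\prod_ix_i^{\theta_i}$;*
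2. *if $x_j=1$, then $\mathbb P\big[\tfrac{x_i}{4S}<\xi_i\le\tfrac{x_i}{2S}\text{ for all }i\ne j\big]\ge c\prod_ix_i^{\theta_i}$.*

*Proof.* On the region $\xi_j\ge1/S$, the density of $(\xi_i)_{i\ne j}$ lies between two constant multiples of $\prod_{i\ne j}\xi_i^{\theta_i-1}$.

For the first part, some coordinate $j$ has $\xi_j\ge1/S$, which forces $x_j\ge1/S$. Integrate over the other coordinates and sum over $j$. For the second part, the event forces $\xi_j\ge1/2$, and we integrate over the given box. ∎

*Proof of Theorem 6.* A *potential of height $H$* is a function $h:\mathcal S\to\{0,\dots,H\}$ that vanishes outside $Z$ and has maximum $H$. Put
$$
x_h(s,s')=2^{-\max\{h(s)-h(s'),\,0\}}.
$$
Counting the levels crossed by each transition gives
$$
\prod_{s}\ \prod_{a\text{ safe}}\ \prod_{s'}x_h(s,s')^{\theta(s,a,s')}=\prod_{j=1}^H2^{-\operatorname{cut}(\{h\ge j\})}. \tag{10}
$$

*Step 1: upper bound for the uniform policy.* Given $P$, assign to each pair $(s,s')$ the length
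$$
\Big\lfloor-\log_2\max_{a\text{ safe}}P(s'|s,a)\Big\rfloor .
$$
Let $h_P(s)$ be the length of a shortest path from $s$ to $\mathcal S\setminus Z$. This is a potential, and we denote its height by $H_P$.

A shortest path can be taken to have at most $S$ edges. The uniform policy follows it with probability at least $(2A)^{-S}2^{-H_P}$. Splitting time into blocks of $S$ steps gives
$$
\mathbb P[S_1,\dots,S_n\in Z\mid P]\le C\exp(-c\,n\,2^{-H_P}). \tag{11}
$$

If $h_P=h$, the triangle inequality gives $P(s'|s,a)\le x_h(s,s')$ for all $s,s'$ and all safe $a$. By Lemma 10 and independence of the rows, $\mathbb P[h_P=h]$ is at most a constant times (10).

A potential of height $H\ge1$ is determined by its distinct level sets $V_1\supsetneq\dots\supsetneq V_i\neq\emptyset$ and their multiplicities $n_1+\dots+n_i=H$. In these terms, (10) equals
$$
2^{-\kappa H}\prod_{j=1}^i2^{-n_j(\operatorname{cut}(V_j)-\kappa)}.
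$$
There are finitely many chains of sets. Within one chain, the multiplicities of the sets that are not minimum cuts contribute convergent geometric series. At most $\ell+1$ sets remain. Their multiplicities have a prescribed sum, which leaves at most $(H+1)^\ell$ choices. Therefore,
$$
\mathbb P[H_P=H]\le C(H+1)^\ell\,2^{-\kappa H}\qquad\text{for all }H\ge0 .
$$

Write $H=H_0+j$ with $H_0=\lfloor\log_2n\rfloor$. Averaging (11) shows that the uniform policy $\pi$ satisfies
$$
m_n^\pi\le C(H_0+1)^\ell\,2^{-\kappa H_0}\sum_{j\in\mathbb Z}(1+|j|)^\ell\,2^{-\kappa j}\exp(-c\,2^{-j})=O(n^{-\kappa}\log^\ell n).
$$
The series converges because $\kappa>0$.

*Step 2: a family of bad models.* Fix minimum cuts $U_0\subsetneq\dots\subsetneq U_\ell$ and a state $s^\circ\in U_0$. Let $H=\lceil\log_2n\rceil$. Each decomposition $H=n_0+\dots+n_\ell$ into nonnegative integers gives a distinct potential $h=\sum_in_i\mathbf 1_{U_i}$ with $h(s^\circ)=H$. There are at least $H^\ell/\ell!$ of them.

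Let $E_h$ be the event that
$$
\frac{x_h(s,s')}{4S}<P(s'|s,a)\le\frac{x_h(s,s')}{2S}\qquad\text{for all }s,\text{ all safe }a,\text{ and all }s'\ne s^\circ .
$$
We have $x_h(s,s^\circ)=1$, and every level set in (10) is a minimum cut. Hence Lemma 10 gives $\mathbb P[E_h]\ge c\,2^{-\kappa H}$. The events $E_h$ are disjoint, because any safe row of $s^\circ$ determines $H-h(s')$ for every $s'\ne s^\circ$. Their union thus has probability at least $c\,n^{-\kappa}\log^\ell n$.

*Step 3: no safe policy escapes quickly.* Fix $P\in E_h$ and any safe policy, which may depend on $P$. With probability at least $1/2$, we have $S_1=s^\circ$.

Define $f(s^\circ)=0$, and $f(s)=2^{-h(s)}$ for the other states. Since $x_h(s,s')2^{-h(s')}\le2^{-h(s)}$, every safe action satisfies
$$
\sum_{s'}P(s'|s,a)f(s')\le\tfrac12\,2^{-h(s)}\le f(s)+2^{-H-1}.
$$
Let $\tau=\min\{t\ge1:S_t\notin Z\}$. As $f=1$ outside $Z$,
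$$
\mathbb P[\tau\le n\mid P,\,S_1=s^\circ]\le\mathbb E[f(S_{\tau\wedge n})\mid P,\,S_1=s^\circ]\le n\,2^{-H-1}\le\tfrac12 .
$$
So the first $n$ transitions are worst with conditional probability at least $1/4$. With Step 2, this gives $m_n\ge c\,n^{-\kappa}\log^\ell n$.

The two bounds match, so the uniform policy is rate-optimal and $N(\varepsilon)\asymp(\log^\ell(1/\varepsilon)/\varepsilon)^{1/\kappa}$. Corollary 2 gives the stated formulas. ∎

*Proof of Proposition 7.* Hoeffding's lemma gives $0\le\mathbb E[Y^\pi]-\operatorname{ERM}^\alpha[Y^\pi]\le\alpha B^2/2$ for every policy and initial state. Hence there is $\alpha_0>0$ such that all actions optimal at a level $\alpha\le\alpha_0$ are risk-neutral optimal. By assumption, these actions are unsafe in $Z$.

The proof of Theorem 4 shows that a maximizer of (3) satisfies $\alpha^\star\asymp\varepsilon^{-1/d}$. Let $t\ge1$ be the first time with $\alpha^\star\gamma^t\le\alpha_0$. Then $\gamma^t\asymp\varepsilon^{1/d}$ and $n:=t+L=O(\log(1/\varepsilon))$. If the first $n$ transitions are worst, then $S_t\in Z$ and $A_t$ is unsafe. By (4), $Y^{\pi_\beta}\le-g_0\gamma^t/2$.

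In the static model, the masses that the rows assign to $\mathcal S\setminus Z$ are independent Beta variables. All of them are at most $1/n$ with probability at least $c\,n^{-M}$, where $M=\sum_{s,a}\sum_{s'\notin Z}\theta(s,a,s')$. On this event, any policy makes $n$ worst transitions with probability at least $(1-1/n)^n\ge1/4$. For small $\varepsilon$ we have $c\,n^{-M}/4>\varepsilon$, and therefore $\operatorname{VaR}^\beta[Y^{\pi_\beta}]\le-g_0\gamma^t/2$. ∎

*Proof of Proposition 8.* We reduce from minimum vertex cover. Consider a graph with $J\ge1$ edges whose smallest vertex cover has size $\nu$. The states are $s_0$, the vertices, and an absorbing goal. The goal pays $1$, and all other states pay $0$.

- In $s_0$, each edge is an action. It leads to one of its two endpoints, with both Dirichlet parameters equal to $1/(3J)$.
- In a vertex, the action *stay* either remains there or leads to the goal, with parameters $(1,1)$. The action *back* leads to $s_0$ with certainty.

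All actions are safe, and $m_n$ is the smallest probability of avoiding the goal for $n$ steps.

For an upper bound, play each edge once, follow it by $j=\lfloor n/J\rfloor-2$ stays, and go back. The outcomes of the edge actions can be sampled in advance, independently of the *stay* rows, and they form a vertex cover. At each distinct vertex, $j$ stays all avoid the goal with probability $\int_0^1x^j\,\mathrm dx=1/(j+1)$, independently of the other vertices. Hence $m_n\le(j+1)^{-\nu}=O(n^{-\nu})$.

For a lower bound, fix a minimum cover. Consider the event that each edge action leads outside the cover with probability at most $1/n$, and that each *stay* in the cover reaches the goal with probability at most $1/n$. This event has probability at least $c\,n^{-\nu-1/3}$. On it, every policy avoids the goal for $n\ge2$ steps with probability at least $1/4$. Hence $m_n\ge c\,n^{-\nu-1/3}$.

The constants in Theorem 1 do not depend on the policy. Applying it with $n=n(\alpha)$ and taking infima over policies gives $\alpha\Delta[\operatorname{ERM}^\alpha]=\log(1/m_{n(\alpha)})+O(1)$. The limit superior in the statement therefore lies in $[\nu,\nu+1/3]$. Any approximation $x$ within $1/4$ of it determines $\nu=\lfloor x+1/4\rfloor$. ∎
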